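# Global Convergence of the Markov Chain Algorithm for Generalized Multinomial Models with Team Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Yin (2019) compute the maximum likelihood estimator (MLE) of a generalized multinomial model by repeatedly solving for the stationary distribution of a Markov chain. When candidates are teams of several cells, the likelihood is not concave. We show that ergodicity then does not imply a unique fixed point, contrary to their Theorem 1, and that approximating the maximum likelihood is NP-hard. Our main result gives uniqueness and convergence for random contests of bounded size among $d$ cells of comparable strength. With order $d\log d$ contests, which is necessary even for ergodicity, the MLE is unique with high probability. The unmodified algorithm, from its uniform starting point, reaches the MLE to accuracy $\delta$ in $O(\log(1/\delta))$ iterations, independently of $d$. If a fixed positive fraction of the contests includes a one-member team, the MLE is the only fixed point and attracts every starting point.

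## 1. Introduction

Individuals often have to be ranked from the results of groups, as in doubles tennis, card games and multi-class classification by binary classifiers (Huang et al., 2006). A natural model takes the strength of a team to be the sum of the strengths of its members. Together with the Bradley–Terry and Plackett–Luce models, it belongs to the generalized multinomial family of Gu & Yin (2019). They extend the algorithm of Maystre & Grossglauser (2015) to this family and state two theorems. The first says that the MLE is the unique fixed point whenever the chain is ergodic. The second says that the iteration converges to it under regularity conditions.

We study these statements for teams, where the concavity behind the classical theory is lost. A data set with three cells refutes the first statement, and a hardness result rules out any efficient algorithm for all ergodic data unless P = NP. For data drawn from the model, we prove that the algorithm finds the global MLE at a linear rate that does not depend on the number of cells. The sample size is of optimal order, and we assume nothing about the iteration map or the shape of the observed likelihood. We also bound the entrywise error of the MLE.

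Section 2 describes the model and earlier work. Section 3 states the results, Section 4 works out two examples, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. Generalized Multinomial Models

### 2.1. Framework

Label the cells $1,\dots,d$ and let $\Delta$ be the set of strictly positive probability vectors. Write $p(S)=\sum_{i\in S}p_i$, and call $\max_i p_i/\min_i p_i$ the *range* of $p$. In a *choice*, at least two disjoint teams with union $C$ compete, and team $A$ wins with probability $p(A)/p(C)$. Choices $(A_j,C_j)$, with losing cells $B_j=C_j\setminus A_j$, give the log-likelihood

$$\ell(p)=\sum_j\{\log p(A_j)-\log p(C_j)\}.\tag{1}$$

A *format* specifies the sizes of at least two teams and how many top places are recorded. Fix a distribution $\nu$ on finitely many formats and a number $\kappa\ge1$. The true vector $p^*\in\Delta$ has range at most $\kappa$. In a *random design*, we observe $n$ independent, identically distributed contests, each generated as follows.

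1. Draw a format from $\nu$.
2. Fill its slots with distinct cells. Each assignment has probability within a factor $\kappa$ of uniform.
3. Fill the recorded places by successive choices under $p^*$ among the teams not yet placed.

This covers two-against-two matches, teams of unequal sizes, and full or partial rankings of teams. The design has *solo entrants* if some format of positive probability contains a team of size one.

### 2.2. Existing Methods

If every winner is a single cell, (1) is concave in $\log p$. The minorization–maximization algorithm then converges under strong connectivity (Hunter, 2004). Faster methods include those of Maystre & Grossglauser (2015) and Newman (2023), and Han et al. (2026) analyze the local convergence of the latter. For random pairwise comparisons, entrywise error bounds hold with order $d\log d$ observations (Chen et al., 2019; 2022). Fang et al. (2026) survey these results and their extensions to multiway comparisons.

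For teams, Huang et al. (2006) give an algorithm whose limit points are stationary, with global optimality in special designs. Coyette et al. (2026) derive a Newton-free update in the style of Newman for this model and leave convergence proofs to future work. The regularity conditions of Gu & Yin (2019) are in their supplement, which we have not consulted and do not use. We know of no earlier guarantee of reaching the global maximum of (1) for sparse team data.

Our proofs borrow three general techniques. The first is the comparison of sample and population problems (Balakrishnan et al., 2017; Mei et al., 2018). The second is the leave-one-out method (Chen et al., 2019). The third is the division into heavy and light terms (Friedman et al., 1989).

## 3. Markov Chain Based Algorithm

For $p\in\Delta$, consider the chain that moves from $i$ to $i'\ne i$ at rate

$$\sigma_{ii'}(p)=\sum_{j:\ i\in B_j,\ i'\in A_j}\frac{p_{i'}}{p(A_j)\,p(C_j)}.\tag{2}$$

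Whether it is irreducible does not depend on $p$. If it is, let $T(p)$ be its stationary distribution. The fixed points of $T$ are the stationary points of $\ell$.

> **Algorithm 1** (Gu & Yin, 2019). Start from $p=(1/d,\dots,1/d)$ and repeat $p\leftarrow T(p)$.

Fix any $R\ge1$. In the next two theorems, the constants $K_0<\infty$ and $\rho<1$ depend only on $\nu$, $\kappa$ and $R$.

**Theorem 1.** *Consider a random design with $d\ge K_0$ and $n\ge K_0d\log d$. With probability at least $1-d^{-10}$, the chain is irreducible and the following hold.*

*(a) The function $\ell$ has a unique maximizer $\hat p$ on $\Delta$, and*

$$\max_i|\hat p_i/p_i^*-1|\le K_0\sqrt{d\log d/n}.$$

*(b) We have $T(\hat p)=\hat p$, and no other vector of range at most $R$ is a fixed point.*

*(c) If the design has solo entrants, $\hat p$ is the only fixed point in $\Delta$.*

**Theorem 2.** *Under the same assumptions, let $p^0\in\Delta$ be a nonrandom vector of range at most $R$, such as the uniform vector. With probability at least $1-d^{-10}$, the following hold.*

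*(a) For every $t\ge0$,*

$$\|T^t(p^0)-\hat p\|_1\le K_0\rho^t.$$

*(b) If the design has solo entrants, then simultaneously for all $p\in\Delta$,*

$$\limsup_{t\to\infty}\|T^t(p)-\hat p\|_1^{1/t}\le\rho.$$

The order of the sample size cannot be lowered, and the sampling assumption cannot be replaced by ergodicity.

**Theorem 3.** *(a) There is $c=c(\nu,\kappa)>0$ such that, if $n\le cd\log d$, some cell takes part in no contest with probability tending to one as $d\to\infty$.*

*(b) There is a data set with an irreducible chain for which $T$ has exactly three fixed points. One of them is the uniform vector, which is not a local maximum of $\ell$.*

*(c) There is $\alpha>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds $p$ with $\ell(p)\ge\max\ell-\alpha n$ for every data set of $n$ choices. This holds even if all choices are one-against-one or two-against-one, and the former alone make the chain irreducible.*

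The proof of Theorems 1 and 2 has three parts. Since $T$ increases the likelihood, the population iteration can make only boundedly many steps that are far from equilibrium, and we show that the other steps cannot move it toward the boundary. A single leave-one-out argument then transfers the whole trajectory to the sample. Finally, a concentration bound valid on the entire simplex identifies the limit as the global MLE.

## 4. Examples

### 4.1. An Ergodic Chain with Three Fixed Points

Each of cells 1 and 2 beats cell 3 once and loses to it four times. The team $\{1,2\}$ beats cell 3 nine times. With $x=p_1/p_3$ and $y=p_2/p_3$, the log-likelihood is

$$\ell_0(x,y)=\log\frac{x}{(1+x)^5}+\log\frac{y}{(1+y)^5}+9\log\frac{x+y}{1+x+y}.\tag{3}$$

Its maximizers are $(x_+,x_-)$ and $(x_-,x_+)$, where $x_\pm=(9\pm\sqrt{29})/8$. The point $(1,1)$ is a saddle. Algorithm 1 starts there and never moves.

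### 4.2. Teams of Equal Size

Suppose that $p^*$ and the assignments are uniform and that every team has $m$ members. Then $\rho$ can be any number in $(1-1/m,1)$, with $K_0$ depending on the choice (Section C). For doubles, each iteration therefore roughly halves the error. The slower rate for larger teams agrees qualitatively with the experiments of Gu & Yin (2019).

## 5. Conclusion

For team data, ergodicity alone does not make the Markov chain algorithm correct. Under random designs, however, the algorithm finds the global MLE at a dimension-free rate as soon as the sample size has the order needed for ergodicity. Our constants are not explicit, and they depend on the contest sizes and the range of $p^*$. Without solo entrants, we have not excluded fixed points of very large range, and the starting point must be chosen independently of the data.

# Supplementary Material

## A. Preliminaries

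Put $D=n/d$ and $\varepsilon=\sqrt{\log d/D}$, and let $k$ be the largest number of cells in a contest. Positive constants $c,K$ depend only on $\nu,\kappa,R$ and may change between lines. We choose $K_0$ last, so $d$ is as large and $\varepsilon$ as small as needed. We use $O(d^2)$ events, each failing with probability at most $d^{-20}$, and work on their intersection.

Products and quotients of vectors are entrywise. The median is the $\lceil d/2\rceil$-th smallest entry. Weighted means are written

$$g^p_S=\sum_{i\in S}p_ig_i/p(S),\qquad g_S=g_S^{p^*}.$$

Testing the balance equations against a vector $g$ shows that $T(p)=p$ if and only if

$$\sum_j(g^p_{A_j}-g^p_{C_j})=0\quad\text{for all }g,\tag{4}$$

which is the equation $\nabla\ell(p)=0$.

### A.1. Ascent

**Lemma 1.** *Suppose the chain is irreducible. Let $u=T(p)/p$ and $y_j=u^p_{C_j}/u^p_{A_j}$. Then*

$$\ell(T(p))-\ell(p)\ge\sum_j(y_j-1-\log y_j),$$

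*and the left side is positive unless $T(p)=p$. The same holds when the choices carry positive weights.*

*Proof.* Put $b_j=p(B_j)/p(C_j)$. Testing the balance equations for $T(p)$ against $1/u$ gives

$$\sum_j b_j\{u^p_{B_j}(1/u)^p_{A_j}-1\}=0.$$

Now $y_j-1=b_j(u^p_{B_j}/u^p_{A_j}-1)$, so Jensen's inequality gives $\sum_j(y_j-1)\le0$. The increase in $\ell$ equals $-\sum_j\log y_j$, which proves the inequality.

If the increase is zero, every $y_j$ is one and Jensen's inequality is tight. Thus $u$ is constant on $A_j$, with value $u^p_{B_j}$. The set where $u$ is largest therefore contains $B_j$ whenever it meets $A_j$. By irreducibility, $u$ is constant. ∎

### A.2. Fields and Witnesses

A *field* is the list of teams competing in one choice, and its *shape* is the list of their sizes. Let $\mu$ assign to each field its expected number of occurrences in one contest. Finitely many shapes occur. Every field of such a shape with $m$ cells has mass between $cd^{-m}$ and $Kd^{-m}$, because each outcome of a contest has probability at least $c$. Given a field with union $C$, team $S$ wins with probability $s_S=p^*(S)/p^*(C)\ge c$. For positive $r$ and $i\in S$, we have $r_i\le Kr_S$ and $r_S\le Kr_C$.

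Let $x$ be a vector with median $x_0$, and let $E$ be a set of at most $d/4$ cells. Fix a shape and a slot. A field avoiding $E$ is a *witness* for $i\notin E$ if $i$ occupies that slot, its teammates lie weakly on the same side of $x_0$ as $x_i$, and its opponents lie weakly on the other side. The witnesses for $i$ have mass at least $c/d$, and different cells have different witnesses. In a witness, let $S$ be the team of $i$ and $S'$ another team. Their weighted means lie on opposite sides of $x_0$, and

$$|x^p_S-x_0|\ge\frac{p_i}{p(S)}|x_i-x_0|.\tag{5}$$

For a field and a positive vector $r$, define the nonnegative quantities

$$\mathcal H(r)=2\sum_Ss_S\big(1-\sqrt{r_S/r_C}\big),\qquad\mathcal J(r)=\sum_S\frac{s_S}{r_S}-\frac1{r_C}.$$

Also put

$$\phi_0(x)=\frac{(x-1)^2}{(x+1)^2},\qquad\phi_1(x)=\frac{(x-1)^2}{x(x+1)},\qquad\Phi_q(r)=\sum_i\phi_q(r_i).$$

**Lemma 2.** *If $r$ has median one and $|E|\le d/4$, then*

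$$\int_{C\cap E=\emptyset}\min(\mathcal H,\mathcal J)\,d\mu\ge\frac cd\sum_{i\notin E}\phi_0(r_i).$$

*With solo entrants, we also have $\int\mathcal J\,d\mu\ge c\,\Phi_1(r)/d$.*

*Proof.* Let $r_-$ and $r_+$ be the smallest and largest team means. Since $r_C=\sum_Ss_Sr_S$,

$$\mathcal H=\sum_Ss_S\big(1-\sqrt{r_S/r_C}\big)^2\ge c(1-r_-/r_+)^2,$$

$$\mathcal J=\frac1{r_C}\sum_{\{S,S'\}}s_Ss_{S'}\frac{(r_S-r_{S'})^2}{r_Sr_{S'}}\ge\frac{c(1-r_-/r_+)^2}{r_-}.$$

In a witness for $i$, we have $r_-\le1$, and (5) gives $(1-r_-/r_+)^2\ge c\phi_0(r_i)$. This proves the first claim. For the second, use a solo slot. Then $r_-\le\min(1,r_i)$, while $\phi_1(x)=(1+1/x)\phi_0(x)$. ∎

### A.3. Concentration and Irreducibility

We use the matrix Bernstein inequality (Tropp, 2012). Let $Z_j$ be independent centered $d\times d$ matrices of norm at most $b$, and suppose $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $v$. Then

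$$\Pr\Big(\Big\|\sum Z_j\Big\|_2\ge x\Big)\le2d\exp\{-x^2/(2v+2bx/3)\}.$$

Suppose a matrix $X(\omega)$ has entries bounded by $K$ and is supported on the rows and columns of the cells of contest $\omega$. Each cell appears with probability at most $K/d$, so we may take $v=KD$. With probability at least $1-d^{-20}$, the sum over observed contests satisfies

$$\Big\|\sum_\omega X(\omega)-n\mathbb EX\Big\|_2\le K\varepsilon D.\tag{6}$$

Let $J_i$ be the set of indices of contests containing $i$. By (6) for diagonal matrices, $\big||J_i|-\mathbb E|J_i|\big|\le K\varepsilon D$, and hence $|J_i|\le KD$.

Given a proper nonempty set $U$ of cells, a contest creates a transition out of $U$ with probability at least $c|U|(d-|U|)/d^2$. A union bound over $U$ shows that the chain is irreducible with probability at least $1-d^{-20}$. With solo entrants, the same argument applies to the transitions created by one-member winners alone.

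## B. The Population Iteration

Write $p\propto p^*r$. Let $Q(r)$ be the matrix with zero column sums and off-diagonal entries

$$Q_{ii'}(r)=D^{-1}p^*_{i'}\sigma_{i'i}(p^*r).$$

Then $T(p)\propto p^*w$ exactly when $Q(r)w=0$. Write $w=\mathcal T(r)$ for the solution whose entries have mean one.

The population iteration uses $\bar Q=\mathbb EQ$ in place of $Q$. With $S$ denoting the team of $i$,

$$\bar Q_{ii'}(r)=d\int\mathbf 1\{i,i'\text{ are opponents}\}\frac{p_i^*p_{i'}^*}{p^*(C)^2}\frac{r_i}{r_Sr_C}\,d\mu.$$

Summing columns to obtain the diagonal gives

$$(\bar Q(r)w)_i=a_i\,\mathbb E_i\Big[\frac{r_iw_{i'}/r_S-w_i}{r_C}\Big],\qquad c\le a_i\le K.\tag{7}$$

Here $\mathbb E_i$ averages over a field containing $i$ and an opponent $i'$, with weights proportional to $p^*_{i'}p^*(C)^{-2}\mu$. Neither these weights nor $a_i$ depend on $r$. Given the shape and the slots of $i$ and $i'$, the law of the cells other than $i$ is within constant factors of uniform. A population step from $r$ to $w$ thus satisfies

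$$w_i\,\mathbb E_i\Big[\frac1{r_C}\Big]=r_i\,\mathbb E_i\Big[\frac{w_{i'}}{r_Sr_C}\Big].\tag{8}$$

This equation is unchanged if $r$ or $w$ is rescaled.

**Proposition 1.** *Let $\bar r^t$ be the mean-one population iterates from a start of range at most $\kappa R$. Then $c\le\bar r^t_i\le K$ for all $i,t$. For every $\eta>0$ there is $t_0$, independent of $d$, such that $\|\bar r^t-\mathbf 1\|_\infty\le\eta$ for all $t\ge t_0$ and all sufficiently large $d$.*

*Proof.* Until the last paragraph, the current iterate $r$ is scaled to have median one.

*Step 1: few cells are extreme.* The population likelihood deficit

$$\Gamma(r)=\int\sum_Ss_S\log(r_C/r_S)\,d\mu$$

is initially at most $K$, and it is nonincreasing by Lemma 1. Its integrand is a Kullback–Leibler divergence. It is nonnegative and at least $c\log(r_+/r_-)-K$.

Suppose that $\delta d/2$ cells exceed $\Lambda$. The fields with one team among these cells and all other cells at or below the median have mass at least $c\delta^k$. Hence $c\delta^k(c\log\Lambda-K)\le K$. The same argument applies to cells below $1/\Lambda$. So there is $\Lambda(\delta)\ge1$ such that, at every step and for large $d$,

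$$\#\{i:r_i\notin[1/\Lambda(\delta),\Lambda(\delta)]\}\le\delta d.\tag{9}$$

*Step 2: all but boundedly many steps are good.* Call a step *$\delta$-good* if $r$ and some multiple $w$ of the next iterate are both within $\delta$ of one outside a set of at most $\delta d$ cells. We show that there is $\gamma(\delta)>0$ such that every step lowering $\Gamma$ by at most $\gamma(\delta)$ is $\delta$-good. At most $K/\gamma(\delta)$ steps then fail to be $\delta$-good.

Take small numbers $\delta_1,\delta_2$, and scale $w$ so that $u=w/r$ has median one. Let $E_1$ be the exceptional set in (9) for $\delta_1$. Suppose $i\notin E_1$ and $|u_i-1|>\delta_1$. Consider a witness for $i$, formed from $u$ and avoiding $E_1$. In it, $p_i/p(S)\ge c/\Lambda(\delta_1)^2$, so by (5) the ratio $u^p_S/u^p_{S'}$ is bounded away from one. For one of the two winners $S,S'$, the term $y-1-\log y$ in Lemma 1 is therefore at least some $c(\delta_1)>0$. Consequently, if $\gamma$ is small enough, at most $2\delta_1d$ cells have $|u_i-1|>\delta_1$.

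The flows $Z_{ii'}=\bar Q_{ii'}(r)r_{i'}$, for $i\ne i'$, lie in $[0,K/d]$ and satisfy

$$\sum_{i'}Z_{ii'}u_{i'}=u_i\sum_{i'}Z_{i'i}.$$

Let $z=\bar Q(r)r$, so that $z_i=\sum_{i'}(Z_{ii'}-Z_{i'i})$. Since $u>0$, we get $z_i\le K\delta_1$ whenever $|u_i-1|\le\delta_1$. For all other cells, $z_i\le K$. As $\sum_i z_i=0$, it follows that $\|z\|_1\le K\delta_1d$.

Put $g=\min(1/r,\Lambda(\delta_2))$, $E_2=\{i:r_i<1/\Lambda(\delta_2)\}$ and $X=\sum_Ss_Sg^p_S-g^p_C$. Then

$$\int X\,d\mu=g^\top z/d\le K\delta_1\Lambda(\delta_2).\tag{10}$$

On fields avoiding $E_2$ we have $X=\mathcal J\ge0$. On every field,

$$g^p_C\le\min\{\Lambda(\delta_2),1/r_C\}\le K\min_{i\in C}g_i.$$

Consider a shape with $m$ cells. Let $\bar g$ be the expected minimum of $g$ over $m-1$ distinct uniformly drawn cells. The negative part $X_-$ vanishes unless the field contains a cell of $E_2$. Dropping that cell from the minimum shows that this shape contributes at most $K\delta_2\bar g$ to $\int X_-\,d\mu$.

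On the other hand, suppose the last slot holds a cell with $r_i\ge1$. Then $g^p_C\le K$, while the mean of $g$ over the first team is at least its minimum over the first $m-1$ slots. So the shape contributes at least $c\bar g-K$ to $\int X_+\,d\mu$. Summing over shapes gives

$$\int X_-\,d\mu\le K\delta_2\Big(1+\int X_+\,d\mu\Big).$$

For small $\delta_2$, this bound, (10) and Lemma 2 imply

$$\Phi_0(r)/d\le K\{\delta_2+\delta_1\Lambda(\delta_2)\}.$$

Choose $\delta_2$ and then $\delta_1$ small enough. Both $r$ and $w=ru$ are then within $\delta$ of one outside $\delta d$ cells.

*Step 3: a good step protects the minimum.* Let $\lambda=\min_i r_i$. Consider a $\delta$-good step, with $\delta$ a small constant, and call a cell *regular* if it is outside the exceptional set.

Suppose $r_i\le1/2$. For a small constant $c_1>0$, put

$$Y=\frac{w_{i'}/r_S-1-c_1}{r_C},\qquad\zeta=\mathbb E_i[1/r_S].$$

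We use three bounds.

- If all cells other than $i$ are regular, then $r_S\le1-c$, and so $Y\ge c$. This case has probability at least $1-K\delta$.
- If all opponents are regular, then $Y\ge c/r_S-K$. Indeed $r_C\ge c$, and $r_C\le2$ when $r_S\le1$.
- In all cases $Y\ge-K/r_S$. Given $S$, the probability of an irregular opponent is at most $K\delta$.

Together they give

$$\mathbb E_iY\ge c-K\delta(1+\zeta),\qquad\mathbb E_iY\ge c\zeta-K-K\delta\zeta.$$

A convex combination yields $\mathbb E_iY\ge(c-K\delta)(1+\zeta)\ge0$. By (8), $w_i\ge(1+c_1)r_i$.

Suppose instead that $r_i>1/2$. Then $\mathbb E_i[1/r_C]\le K/r_i$. The fields whose other cells are regular contribute at least $c/r_i$ to the right side of (8), so $w_i\ge c$.

The median of $w$ is at most $1+\delta\le1+c_1$. After rescaling to median one, the new minimum is thus at least $\min(\lambda,c)$.

*Step 4: any step has a bounded effect.* Suppose $\min_i r_i\ge\lambda$, and scale $w$ to have mean one. The right side of (8) is at most $K/r_i$. Fields whose other cells are at or below the median give $\mathbb E_i[1/r_C]\ge c/\max(1,r_i)$. Hence $w_i\le K/\lambda$.

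By (9), there is $\Lambda\ge1$, depending on $\lambda$ but not on $d$, such that the cells with $r_{i'}\le\Lambda$ carry at least half of $\sum_{i'}w_{i'}$. Restrict the right side of (8) to such opponents $i'$, with the remaining cells at or below the median. For large $d$, this gives at least $cr_i/\max(r_i,\Lambda)^2$. Since $\mathbb E_i[1/r_C]\le K/r_i$, we obtain $w_i\ge c(\lambda/\Lambda)^2$. The range of $w$ is therefore bounded in terms of $\lambda$.

By Step 2, only boundedly many steps are not covered by Step 3. Hence the minimum stays above a constant, and applying Step 4 once more bounds the range of every iterate.

*Step 5: convergence.* At bounded range, $\Gamma(r)$ is comparable to $\|r-\mathbf 1\|_2^2/d$. The upper bound is Taylor's theorem. The lower bound follows from Lemma 2 and $-\log y\ge2(1-\sqrt y)$. For any $\delta$, a $\delta$-good step occurs within a bounded time, and there $\Gamma\le K\delta$. By monotonicity, all later iterates satisfy $\|\bar r^t-\mathbf 1\|_1/d\le K\sqrt\delta$.

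Let $r,w$ be two consecutive such iterates, both of mean one. In (8), replace all coordinates other than $i$ by one. Up to an error $K\sqrt\delta$, this expresses $w_i$ as a weighted average of the numbers $r_i/\{1+\beta(r_i-1)\}$, where $\beta=p_i^*/p^*(S)\in[c,1]$. Their reciprocals are $\beta+(1-\beta)/r_i$. Therefore

$$|1/w_i-1|\le(1-c)|1/r_i-1|+K\sqrt\delta.$$

Iterating this inequality, with $\delta$ small in terms of $\eta$, completes the proof. ∎

## C. The Sample Iteration

Let $P=\mathbf 1\mathbf 1^\top/d$ and $F(r,w)=Q(r)w-P(w-\mathbf 1)$. Then $F(r,w)=0$ exactly when $w=\mathcal T(r)$. Put

$$\bar F=\mathbb EF,\qquad M(r)=-\partial_w\bar F=P-\bar Q(r),\qquad N(r,w)=\partial_r\bar F.$$

We can write $Q(r)w=D^{-1}\sum_\omega f_\omega(r,w)$. The vector $f_\omega$ depends on, and is supported on, the cells of contest $\omega$. On a box $[c,K]^{2d}$, it is bounded together with its first two derivatives. Since $|J_i|\le KD$, bounding row and column sums gives

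$$\|\partial F(x)\|\le K,\qquad\|\partial F(x)-\partial F(x')\|\le K\|x-x'\|_\infty\tag{11}$$

in the $\ell_1$, $\ell_\infty$ and hence $\ell_2$ operator norms. The same bounds hold for $\bar F$.

**Lemma 3.** *For $r\in[c,K]^d$, the matrix $M(r)^{-1}$ has bounded $\ell_2$ and $\ell_\infty$ operator norms. Let $M_*=M(\mathbf 1)$, $N_*=N(\mathbf 1,\mathbf 1)$ and $G=M_*^{-1}N_*$. The norm $\|h\|_*=(h^\top M_*h)^{1/2}$ is within constant factors of $\|h\|_2$, and*

$$\|G\|_*\le1-c,\qquad\|G^t\|_\infty\le K(1-c)^t.$$

*Proof.* The off-diagonal entries of $\bar Q(r)$ lie in $[c/d,K/d]$. For a large constant $K'$, the matrix $I+\bar Q/K'$ is column-stochastic with entries at least $c/d$. It therefore contracts mean-zero vectors in $\ell_1$, so $\|\bar Qh\|_1\ge c\|h\|_1$ for such vectors.

If $M(r)h=\xi$, then $Ph=P\xi$, and applying this inequality to $h-Ph$ gives $\|h\|_1\le K\|\xi\|_1$. Row $i$ of the equation now gives $|h_i|\le K|\xi_i|+K\|\xi\|_1/d$. This proves both bounds on the inverse.

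By (7), $(N_*h)_i=a_i\mathbb E_i[h_i-h_S]$. The matrices $M_*$ and $N_*$ are symmetric, and

$$h^\top N_*h=d\int\sum_Ss_S(1-s_S)\{(h^2)_S-(h_S)^2\}\,d\mu,$$

$$h^\top(M_*-N_*)h=h^\top Ph+d\int\sum_{\{S,S'\}}s_Ss_{S'}(h_S-h_{S'})^2\,d\mu.\tag{12}$$

By (5), the last term is at least $c\|h-Ph\|_2^2$. Hence $cI\preceq M_*\preceq KI$ and $0\preceq N_*\preceq(1-c)M_*$, which gives $\|G\|_*\le1-c$.

Row $i$ of $M_*Gh=N_*h$ gives $(Gh)_i=\mathbb E_i[1-\beta]h_i+O(\|h\|_2/\sqrt d)$, with $\beta$ as in Step 5. Thus $\|Gh\|_\infty\le(1-c)\|h\|_\infty+K\|h\|_2/\sqrt d$. Iterating and using the decay in $\ell_2$ proves the last claim. ∎

In the setting of Section 4.2, symmetry and (12) give $G=(1-1/m)(I-P)$.

**Proposition 2.** *Fix a nonrandom mean-one start of range at most $\kappa R$. With probability $1-O(d^{-18})$, the sample iterates $r^t$ satisfy $\|r^t-\bar r^t\|_\infty\le K\varepsilon$ for all $t\le d$.*

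*Proof.* We treat the trajectory as the solution of one equation. For a sequence of vectors $h=(h_1,\dots,h_d)$, put $h_0=0$ and $|h|_q=\max_t\|h_t\|_q$. Let $M_t=M(\bar r^{t-1})$ and $N_t=N(\bar r^{t-1},\bar r^t)$. Let $\mathcal S$ map a sequence $\xi$ to the solution of $M_th_t-N_th_{t-1}=\xi_t$.

By Lemma 3, there is a constant $b$ such that $G^b$ has norm at most $1/4$ in both $\ell_2$ and $\ell_\infty$. By Proposition 1 and (11), the matrices $M_t^{-1}N_t$ are bounded. After a bounded time, every product of $b$ consecutive ones has norm at most $1/2$. Hence $|\mathcal S\xi|_q\le K|\xi|_q$ for $q=2,\infty$.

Define

$$x_t(h)=(\bar r^{t-1}+h_{t-1},\ \bar r^t+h_t),\qquad\xi_t(h)=F(x_t(h))+M_th_t-N_th_{t-1}.$$

Let $\Pi$ clip each coordinate to $[-\eta,\eta]$, where $\eta$ is a small constant. Apply (6) to the derivatives of $F$ at the nonrandom points $x_t(0)$, and use (11). This shows that $\xi$ is $K(\eta+\varepsilon)$-Lipschitz in $|\cdot|_2$ on the box $|h|_\infty\le\eta$. So $\Pi\mathcal S\xi$ is a $1/2$-contraction of that box. Let $h$ be its fixed point. We show that the clipping is inactive at $h$.

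For a cell $i$, define $F^{(i)}$ by replacing each $f_\omega$ in $F$ with

$$f_\omega\mathbf 1\{i\notin\omega\}+\mathbb E[f_\omega\mathbf 1\{i\in\omega\}].$$

By Brouwer's theorem, the corresponding clipped map has a fixed point $h^{(i)}$. Choose it as a function of $J_i$ and the contests outside $J_i$.

Conditionally on these data, the contests in $J_i$ are independent and identically distributed. At the point $x_t(h^{(i)})$, let $e$ be the conditional mean of one of their terms. Then

$$D(F-F^{(i)})=\sum_{\omega\ni i}(f_\omega-e)+(|J_i|-\mathbb E|J_i|)e.$$

Each $f_\omega$ has Euclidean norm at most $K$. The sum has expected norm at most $K\sqrt{|J_i|}$. By the bounded differences inequality, its norm is at most $K\sqrt{|J_i|\log d}$ with probability at least $1-d^{-20}$. The last term has norm at most $K\varepsilon D$. Thus, for all $i,t\le d$,

$$\|(F-F^{(i)})(x_t(h^{(i)}))\|_2\le K\varepsilon.\tag{13}$$

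Comparing the two fixed-point equations gives $|h-h^{(i)}|_2\le\frac12|h-h^{(i)}|_2+K\varepsilon$, so $|h-h^{(i)}|_2\le K\varepsilon$. The $i$-th coordinate of $F^{(i)}$ is $\bar F_i$. Hence (11) and (13) give $|(F-\bar F)_i(x_t(h))|\le K\varepsilon$ for all $i,t$. Taylor expansion of $\bar F$ at its zero $x_t(0)$ now yields

$$|\mathcal S\xi(h)|_\infty\le K(|h|_\infty^2+\varepsilon).$$

For small $\eta$, and then small $\varepsilon$, the right side is less than $\eta$. Therefore $h=\mathcal S\xi(h)$ and $|h|_\infty\le K\varepsilon$. The identity means that $F(x_t(h))=0$ for each $t$, so $r^t=\bar r^t+h_t$. ∎

**Proposition 3.** *There is a fixed point $\hat p$ of $T$ with $\|\hat p/p^*-\mathbf 1\|_\infty\le K\varepsilon$, and $\|T^t(p^0)-\hat p\|_1\le K\rho^t$ for all $t$.*

*Proof.* Fix $\rho<1$ exceeding the bound on $\|G\|_*$. Let $\mathcal B=\{r:\|r-\mathbf 1\|_\infty\le\eta_0\}$ for a small constant $\eta_0$. If $w=\mathcal T(r)$ and $w'=\mathcal T(r')$, then

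$$(P-Q(r))(w-w')=(Q(r)-Q(r'))w'.$$

Suppose $r,r',w'\in\mathcal B$. By (6) and (11), the matrix on the left is within $K(\eta_0+\varepsilon)$ of $M_*$ in $\ell_2$ norm. The right side is within $K(\eta_0+\varepsilon)\|r-r'\|_2$ of $N_*(r-r')$. Hence

$$\|\mathcal T(r)-\mathcal T(r')\|_*\le\rho\|r-r'\|_*\quad\text{whenever }r,r',\mathcal T(r')\in\mathcal B.\tag{14}$$

By Propositions 1 and 2, $\|r^t-\mathbf 1\|_\infty\le\eta_0/2$ for $t_0\le t\le d$, where $t_0$ is a constant. By (14), successive differences contract from time $t_0$ for as long as the iterates remain in $\mathcal B$. Their total length after time $d$ is at most

$$K\rho^{d-t_0}\|r^{t_0+1}-r^{t_0}\|_2\le K\rho^{d-t_0}\sqrt d<\eta_0/2.\tag{15}$$

By induction, the iterates never leave $\mathcal B$. They converge to a fixed point $\hat r\in\mathcal B$, and $\|r^t-\hat r\|_2\le K\sqrt d\,\rho^t$ for all $t$. By (14), there is no other fixed point in $\mathcal B$.

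Now apply the same argument to the start $\mathbf 1$. Here $\bar r^t=\mathbf 1$, $t_0=0$ and $\|r^1-r^0\|_2\le K\varepsilon\sqrt d$. Proposition 2 and the first bound in (15) give $\|\hat r-\mathbf 1\|_\infty\le K\varepsilon$. Taking $\hat p\propto p^*\hat r$ proves both claims, since every $p_i^*$ is of order $1/d$. ∎

## D. Proofs of Theorems 1 and 2

It remains to identify the fixed point $\hat p$ as the MLE and to exclude other fixed points. For a base vector $b$ of range at most $2\kappa$ and a contest $\omega$, define

$$f_0^b(\omega,r)=\sum_{(A,C)\in\omega}\Big\{2\Big(1-\sqrt{r^b_A/r^b_C}\Big)+g^b_A-g^b_C\Big\},\qquad g=\frac{2(r-1)}{r+1},$$

$$f_1^b(\omega,r)=\sum_{(A,C)\in\omega}\Big\{\frac1{r^b_A}-\frac1{r^b_C}-v^b_A+v^b_C\Big\},\qquad v=\frac1r.$$

The sums run over the choices in $\omega$. The terms in $g$ and $v$ make both functions vanish to second order at $r=\mathbf 1$. At $b=p^*$ these terms have mean zero, so

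$$\mathbb Ef_0^{p^*}=\int\mathcal H\,d\mu,\qquad\mathbb Ef_1^{p^*}=\int\mathcal J\,d\mu.\tag{16}$$

At $b=\hat p$ they sum to zero over the data, by (4). Regard $\ell$ as a scale-invariant function on positive vectors. Using $2(1-\sqrt y)\le-\log y$, we obtain

$$\sum_\omega f_0^{\hat p}\le\ell(\hat p)-\ell(\hat pr),\qquad\sum_\omega f_1^{\hat p}=\hat p^\top\nabla\ell(\hat pr).\tag{17}$$

**Lemma 4.** *With probability $1-O(d^{-18})$, for $q=0,1$ and all positive $r$,*

$$\Big|\sum_\omega f_q^{\hat p}(\omega,r)-n\mathbb Ef_q^{p^*}(\omega,r)\Big|\le K\varepsilon^{1/3}D\,\Phi_q(r).$$

*Proof.* Drop the index $q$ and put $\psi_i=\sqrt{\phi(r_i)}$. Let $r^{[i]}$ agree with $r$ at $i$ and equal one elsewhere. Define the interaction

$$I^b(\omega,r)=f^b(\omega,r)-\sum_{i\in\omega}f^b(\omega,r^{[i]}).$$

*Pointwise bounds.* Let $i_0$ maximize $\psi_i$ over the cells of $\omega$. We claim that

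$$|f^b(\omega,r^{[i]})|\le K\psi_i^2,\qquad\|\nabla_{\log b}f^b\|_1\le K\psi_{i_0}^2,\qquad|I^b|\le K\psi_{i_0}\sum_{i\in\omega\setminus\{i_0\}}\psi_i.\tag{18}$$

If all coordinates involved lie in $[1/2,2]$, these follow from Taylor's theorem, since $f^b$ and $\nabla_rf^b$ vanish at $\mathbf 1$ for every $b$. Otherwise the largest $\psi_i$ involved is at least $c$, and we use the following global bounds.

The function $f_0^b$ is bounded, with bounded derivatives in $\log r$ and $\log b$. The function $f_1^b$ is Lipschitz in $v$, because $\partial(1/r_S^b)/\partial v_i=(b_i/b(S))(r_i/r_S^b)^2\le K$. Also, $f_1^b$ and its derivatives in $\log b$ are at most $K\max_{i\in\omega}v_i$ in absolute value, and $v_i\le K(1+\phi_1(r_i))$. These facts give the first two bounds in (18).

For the third, reset the coordinates $i\ne i_0$ to one in turn. Each reset changes $f_0^b$ by at most $K\min(1,|\log r_i|)\le K\psi_i$. It changes $f_1^b$ by at most $K|v_i-1|\le K(\psi_i+\psi_i^2)$. Both changes are at most $K\psi_{i_0}\psi_i$, as is $|f^b(\omega,r^{[i]})|$. This proves (18).

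By (18), Proposition 3 and $|J_i|\le KD$, replacing $\hat p$ with $p^*$ changes the sum over contests by at most $K\varepsilon D\Phi$. From now on, $b=p^*$.

*A uniform law.* We use two standard facts.

- For $m$ independent, identically distributed observations and a class of events of VC dimension $V$, all counts are within $K\sqrt{m(V+\log d)}$ of their means with probability at least $1-d^{-20}$ (Boucheron et al., 2013).
- Suppose a class has $V$ real parameters, and membership of each observation is decided by the signs of boundedly many polynomials of bounded degree in them. Then its VC dimension is $O(V)$ (Goldberg & Jerrum, 1995).

Each function below is semialgebraic of bounded complexity, and for a given contest it involves boundedly many parameters. Both facts therefore apply to its level sets. Integrating over levels bounds the deviation of its sum by $K\sqrt{m(V+\log d)}$ times its own supremum over contests.

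*One-coordinate terms.* Condition on $J_i$ and apply the uniform law with two parameters, $r_i$ and the level. Including the fluctuation of $|J_i|$, the sum of $f(\omega,r^{[i]})$ deviates from its mean by at most $K\varepsilon D\psi_i^2$. The total over $i$ is at most $K\varepsilon D\Phi$.

*Interactions.* Let $\delta=\varepsilon^{2/3}$ and $U=\{i:\psi_i^2>\Phi/(\delta d)\}$, so that $|U|\le\delta d$. The function $I(\omega,r)\mathbf 1\{\omega\text{ avoids }U\}$ is bounded by $K\Phi/(\delta d)$. Apply the uniform law with $d+2$ parameters: the vector $r$, the cutoff defining $U$, and the level. The deviation is at most

$$K\sqrt{nd}\,\Phi/(\delta d)\le K(\varepsilon/\delta)D\Phi.$$

For the remaining contests, $i_0\in U$. Let $W_{ii'}$ count the contests containing two distinct cells $i,i'$, with $W_{ii}=0$. By (6), $\|W-\mathbb EW\|_2\le K\varepsilon D$, and the entries of $\mathbb EW$ are at most $KD/d$. Let $\tilde\psi$ equal $\psi$ on $U$ and zero elsewhere. By (18) and the Cauchy–Schwarz inequality, these contests contribute at most

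$$K\tilde\psi^\top W\psi\le K\varepsilon D\Phi+K\frac Dd\|\tilde\psi\|_1\|\psi\|_1\le K(\varepsilon+\sqrt\delta)D\Phi$$

in absolute value. Their expectation obeys the same bound. Adding the terms proves the lemma. ∎

**Proof of Theorem 1.** Irreducibility was shown in Section A.3. Given $p\in\Delta$ with $p\ne\hat p$, write $p\propto\hat pr$, where $r$ has median one. Lemmas 2 and 4, with (16) and (17), give

$$\ell(\hat p)-\ell(p)\ge(c-K\varepsilon^{1/3})D\,\Phi_0(r)>0.$$

Together with Proposition 3, this proves (a).

If $p$ has range at most $R$, then $\min_i r_i\ge1/(2\kappa R)$, so $\Phi_1(r)\le K\Phi_0(r)$. Lemma 2 then gives $\int\mathcal J\,d\mu\ge c\Phi_1(r)/d$. With solo entrants, it gives this bound for every $p$. In either case,

$$\hat p^\top\nabla\ell(\hat pr)\ge(c-K\varepsilon^{1/3})D\,\Phi_1(r)>0.$$

Thus $p$ is not a fixed point, which proves (b) and (c). ∎

**Proof of Theorem 2.** Part (a) is Proposition 3 combined with Theorem 1(a).

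For (b), let $p\in\Delta$ be arbitrary. By Lemma 1, every iterate $p'$ satisfies $\ell(p')\ge\ell(p)$. All terms of (1) are nonpositive, so whenever cell $i'$ wins alone against a field containing $i$, we have $p'_{i'}\ge e^{\ell(p)}p'_i$. These wins form a strongly connected graph by Section A.3. The iterates therefore remain in a compact subset of $\Delta$.

By continuity and monotonicity, every limit point $\tilde p$ satisfies $\ell(T(\tilde p))=\ell(\tilde p)$. It is a fixed point by Lemma 1, and it equals $\hat p$ by Theorem 1(c). So the iterates converge to $\hat p$, and (14) with $r'=\hat r$ gives the rate. ∎

## E. Proof of Theorem 3

**(a)** A contest contains a given cell with probability at most $K/d$, and a given pair with probability at most $K/d^2$. If $n\le cd\log d$ with $c$ small, the expected number of absent cells is at least $\sqrt d$. The probability that two cells are both absent is at most $(1+K/d^2)^n=1+o(1)$ times the product of their absence probabilities. Chebyshev's inequality completes the proof.

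**(b)** Take the data of Section 4.1. Put $z=x+y$ and $\lambda=9/\{z(1+z)\}$. The point $(x,y)$ is stationary for (3) exactly when both coordinates solve

$$\lambda X^2+(\lambda-4)X+1=0.$$

If $x\ne y$, the sum and product of the roots give $z=9/4$ and $xy=13/16$. These are the two points with $\{x,y\}=\{x_+,x_-\}$.

On the diagonal, $\ell_0$ is strictly concave in $\log x$, so $(1,1)$, which is stationary, is the only other stationary point. Since

$$\ell_0(1+t,1-t)=\ell_0(1,1)+t^2/4+O(t^4),$$

it is not a local maximum. Finally, $\ell_0(x,y)\le-|\log x|-|\log y|$, so the maximum $\ell_0^*$ is attained. By symmetry, it is attained at both off-diagonal points.

**(c)** Unless P = NP, Max-Cut on graphs of maximum degree three has no polynomial-time approximation scheme (Alimonti & Kann, 2000). Take such a graph with $V$ vertices, none isolated. Its maximum cut has at least $V/4$ edges.

Create one reference cell and two cells for each vertex $v$. Let $x_v,y_v$ be their strengths relative to the reference cell. For each vertex, include $a$ copies of the data of Section 4.1, with the reference cell as cell 3. For each edge $vv'$, let the two $x$-cells together beat the reference cell once, and let the two $y$-cells do the same. Then $n\le(19a+3)V$, and the one-against-one choices make the chain irreducible.

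With the strictly concave function $\chi(z)=\log\{z/(1+z)\}$,

$$\ell=a\sum_v\ell_0(x_v,y_v)+\sum_{vv'}\{\chi(x_v+x_{v'})+\chi(y_v+y_{v'})\}.$$

Suppose every pair $(x_v,y_v)$ is one of the two maximizers of $\ell_0$. These choices define a cut. The value of $\ell$ is then a constant plus $\theta$ times the size of the cut, where

$$\theta=2\chi(x_++x_-)-\chi(2x_+)-\chi(2x_-)>0.$$

For a general pair, let $\operatorname{dist}(x,y)$ be its Euclidean distance, in logarithmic coordinates, to the nearer maximizer. That maximizer is determined by the sign of $x-y$. Each vertex enters at most six edge terms, and each term is 1-Lipschitz in these coordinates. Rounding every pair to its nearer maximizer therefore lowers $\ell$ by at most $e_aV$, where

$$e_a=\sup_{x,y}\{a(\ell_0(x,y)-\ell_0^*)+6\operatorname{dist}(x,y)\}.$$

The bound $\ell_0\le-|\log x|-|\log y|$ and compactness show that $e_a\to0$ as $a\to\infty$.

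A vector within $\alpha n$ of the maximum thus yields, in polynomial time, a cut within $\{e_a+\alpha(19a+3)\}V/\theta$ of the largest. Choosing $a$ large and then $\alpha$ small makes the relative error smaller than the inapproximability constant of Max-Cut. ∎
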